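\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\epsilon}

\begin{document}

\title[Low rank approximations of Prony systems]{On low rank approximations of Prony systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider spike train signals
$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j)$$
and the approximation of their moments by those of signals with fewer nodes. Goldman and Yomdin bounded the error from below in terms of the minors of the moment Hankel matrix. We obtain their theorem from one column operation, with a better constant and in a form that requires no bounds on $F$. We also give a short proof of their criterion for three moments to be matched by a single node. Their further description of this case by two hyperplanes fails for $d\ge3$, and we prove a corrected version.
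\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{Prony system}
\begin{equation}\label{eq.prony}
\sum_{j=1}^d a_jx_j^k=m_k,\qquad k=0,1,\ldots,N,
\end{equation}
in which real amplitudes $a=(a_1,\ldots,a_d)$ and real nodes $x=(x_1,\ldots,x_d)$ are to be found from the numbers $m_k$. Its solution goes back to \cite{Prony}. For its geometry see \cite{BY}, and for its behavior under noise see \cite{AGY,LZ1,LZ2}.

\smallskip

A pair $(a,x)$ represents the signal $F=\sum_j a_j\delta(\,\cdot-x_j)$, whose moments $m_k(F)$ are the sums in \eqref{eq.prony}. When some nodes are close together, noisy moments may be explained equally well by a signal with fewer nodes. Goldman and Yomdin \cite{GY} studied this effect through the Hankel matrix
$$
H_d(F)=\big(m_{i+j}(F)\big)_{i,j=0}^{d-1}.
$$
We keep their notation. Thus $\cP_d$ is the set of signals with $x_1<\ldots<x_d$ and all $a_j\ne0$, and $\bar\cP_d$ is its subset on which all $|a_j|,|x_j|\le1$. The zero signal has no nodes. For any signal $G$ we write $\bar m(G)=(m_0(G),\ldots,m_{2d-2}(G))$.

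\smallskip

Two questions are treated in \cite{GY}. The first is the subject of Section \ref{sec.exact}.

\begin{problem}
For $d\ge2$, describe the set $\Sigma_{d,1,2}$ of those $F\in\cP_d$ whose moments $m_0,m_1,m_2$ are also the moments of a signal with at most one node.
\end{problem}

Theorem \ref{thm.quad} below is the criterion of \cite[Theorem 2.1]{GY}. The description in \cite[Theorem 2.2]{GY} is false for $d\ge3$, and Theorem \ref{thm.param} replaces it.

\smallskip

The second question, treated in Section \ref{sec.lower}, is how large the error must be when nodes are lost. Let $\delta_l(F)$ be the largest absolute value of an $l\times l$ minor of $H_d(F)$. The main estimate of \cite{GY}, Theorem 3.1 there, says that for $F\in\bar\cP_d$, $1\le l\le d$, and $\tilde F$ with $l-1$ nodes,
\begin{equation}\label{eq.GY}
\|\bar m(F)-\bar m(\tilde F)\|_2\ \ge\ \min\left(1,\ \frac{\delta_l(F)}{\sqrt{2l-1}\,l^2\,l!\,(d+1)^{l-1}}\right).
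\end{equation}
Its proof finds the rank of $H_d(\tilde F)$ from a Vandermonde factorization, confines the moments to a cube, bounds a minor on that cube, estimates its gradient by Markov's inequality, and integrates along a segment. Another known route to bounds of this kind is the Eckart--Young--Mirsky theorem, applied to Hankel matrices for instance in \cite{CC}. It gives a bound by one singular value, and the others must then be estimated in order to reach a minor, as in \cite{ABH}.

Our proof uses only a nonzero solution of a homogeneous linear system and the expansion of a determinant along a column. It never estimates the size of the moments of $\tilde F$, so the cube and the minimum in \eqref{eq.GY} disappear. It also gives more, namely a bound by the \emph{ratio} $\delta_l/\delta_{l-1}$, valid for every $F$. See Theorem \ref{thm.main}. For $\eta$-separated nodes this improves the factor $\eta^{d(d-1)}$ of \cite{GY} to $\eta^{2d-2}$. See Corollary \ref{cor.regular}.

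\smallskip

The ingredients are classical. The use of a polynomial vanishing at the nodes is Prony's idea. The column operation is the one that proves Cramer's rule, and the estimate it gives is a determinantal form of the easy half of the Gastinel--Kahan theorem on the distance to singular matrices \cite{Kahan}. Largest minors of consecutive orders are also compared in the maximal volume theory of low rank approximation \cite{GT,SG}. The exponent $2d-2$ was obtained earlier by Liu and Zhang \cite{LZ1,LZ2}, through their approximation theory in Vandermonde space. What we contribute is the short derivation, the resulting sharper form of \eqref{eq.GY}, and the correction in Section \ref{sec.exact}. None of the results just cited is needed in the proofs.

\section{Exact moment fitting}\label{sec.exact}

For a vector $x$ of distinct nodes, let $D(x)$ be the $d\times d$ matrix with entries $(x_i-x_j)^2$. Let $V^{0:k}(x)$ be the matrix whose $j$-th column is $(1,x_j,\ldots,x_j^k)^T$. Then $V^{0:2}(x)a$ is the vector of the first three moments of $F=(a,x)$.

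\begin{theorem}\label{thm.quad}
A signal $F=(a,x)\in\cP_d$ lies in $\Sigma_{d,1,2}$ if and only if one of the following holds:
\begin{enumerate}
\item[(I)] $m_0(F)=0$ and $V^{0:2}(x)a=0$;
\item[(II)] $m_0(F)\ne0$ and $a^TD(x)a=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By definition, $F\in\Sigma_{d,1,2}$ means that
\begin{equation}\label{eq.cone}
(m_0,m_1,m_2)=\lambda\,(1,t,t^2)\quad\text{for some }\lambda,t\in\R .
\end{equation}
For $m_0=0$ this is (I). For $m_0\ne0$ it forces $\lambda=m_0$ and $t=m_1/m_0$, and leaves the single condition $m_0m_2=m_1^2$. This is (II), because
\[
a^TD(x)a=\sum_{i,j}a_ia_j(x_i^2-2x_ix_j+x_j^2)=2(m_0m_2-m_1^2).\qedhere
\]
\end{proof}

For $d=2$ the set $\Sigma_{d,1,2}$ is empty, since $V^{0:2}(x)$ is injective and $a^TD(x)a=2a_1a_2(x_1-x_2)^2\ne0$. To describe it for larger $d$, we use the Lagrange polynomials
\begin{equation}\label{eq.lagrange}
L_j(t)=\prod_{i\ne j}\frac{t-x_i}{x_j-x_i},\qquad L(t)=(L_1(t),\ldots,L_d(t))^T .
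\end{equation}

\begin{theorem}\label{thm.param}
Let $d\ge3$. A signal $F=(a,x)\in\cP_d$ lies in $\Sigma_{d,1,2}$ if and only if
$$
a=\lambda L(t)+u\quad\text{for some }\lambda,t\in\R\text{ and }u\in\ker V^{0:2}(x),
$$
and then $\lambda=m_0(F)$. For each fixed $x$, the amplitude vectors of the signals $F\in\Sigma_{d,1,2}$ with $m_0(F)\ne0$ cannot be covered by finitely many linear hyperplanes.
\end{theorem}

\begin{proof}
Interpolation at $d\ge3$ nodes reproduces $1,t,t^2$, so $V^{0:2}(x)L(t)=(1,t,t^2)^T$. Hence \eqref{eq.cone} says exactly that $a-\lambda L(t)\in\ker V^{0:2}(x)$.

If $t$ is not a node, then $L(t)$ has no zero entry, so $(L(t),x)\in\Sigma_{d,1,2}$, with $m_0=1$. The $L_j$ are linearly independent polynomials of degree $d-1$. A linear hyperplane therefore contains $L(t)$ for at most $d-1$ values of $t$.
\end{proof}

\begin{remark}
Theorem 2.2 of \cite{GY} asserts that these amplitude vectors form two sets $P_1(x),P_2(x)$, each lying in a linear hyperplane. By Theorem \ref{thm.param} this fails for every $d\ge3$ and every $x$. For example, $x=(-1,0,1)$ and $a=(1,-3,3)$ give the moments $1,2,4$ of a unit spike at $2$, whereas $m_1/m_0=\pm\sqrt{2/3}$ on $P_1(x)\cup P_2(x)$. The error is in the proof of \cite[Lemma 2.2]{GY}. There the cross term $\frac1d u^TD(x)\mathbf 1=\sum_ju_jx_j^2$ is omitted, where $\mathbf 1=(1,\ldots,1)^T$ and $u$ is orthogonal to $\mathbf 1$ and $x$. It need not vanish when $d\ge3$. The lower bounds of \cite{GY} do not depend on that lemma.
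\end{remark}

\section{Lower bounds}\label{sec.lower}

We now turn to the main estimate. This section does not use Theorems \ref{thm.quad} and \ref{thm.param}. We put $\delta_0(F)=1$ and measure the error by
$$
\e(F,\tilde F)=\max_{0\le k\le 2d-2}|m_k(F)-m_k(\tilde F)| .
$$

\begin{theorem}\label{thm.main}
Let $F\in\cP_d$ and $1\le l\le d$, and let $\tilde F$ be any signal with fewer than $l$ nodes. Then
\begin{equation}\label{eq.ratio}
\delta_l(F)\le l^2\,\delta_{l-1}(F)\,\e(F,\tilde F).
\end{equation}
In particular, if $F\in\bar\cP_d$, then
\begin{equation}\label{eq.main}
\|\bar m(F)-\bar m(\tilde F)\|_2\ \ge\ \e(F,\tilde F)\ \ge\ \frac{\delta_l(F)}{l\cdot l!\,d^{\,l-1}} .
\end{equation}
\end{theorem}

The denominator in \eqref{eq.main} is at most the one in \eqref{eq.GY}, so \eqref{eq.GY} follows.

\begin{proof}
Let $A=(m_{i+j}(F))_{i\in I,\,j\in J}$ be an $l\times l$ submatrix of $H_d(F)$ with $|\det A|=\delta_l(F)$. Write $\tilde F=\sum_r b_r\delta(\,\cdot-y_r)$. There are fewer than $l=|J|$ nodes $y_r$, so some nonzero polynomial $q(t)=\sum_{j\in J}c_jt^j$ vanishes at all of them. Divide it by a coefficient of largest modulus, so that $c_s=1$ for some $s\in J$ and all $|c_j|\le1$.

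Add to column $s$ of $A$ the other columns, multiplied by the corresponding $c_j$. This leaves $\det A$ unchanged. Since $\sum_jc_jm_{i+j}(\tilde F)=\sum_rb_ry_r^iq(y_r)=0$, the entries of the new column satisfy
$$
\Big|\sum_{j\in J}c_jm_{i+j}(F)\Big|=\Big|\sum_{j\in J}c_j\big(m_{i+j}(F)-m_{i+j}(\tilde F)\big)\Big|\le l\,\e(F,\tilde F).
$$
Their $l$ cofactors are, up to sign, minors of $H_d(F)$ of order $l-1$. Expanding along this column gives \eqref{eq.ratio}.

If $F\in\bar\cP_d$, then all $|m_k(F)|\le d$, so $\delta_{l-1}(F)\le(l-1)!\,d^{\,l-1}$. This gives \eqref{eq.main}.
\end{proof}

\begin{remark}
The proof involves only the moments that occur in $A$. The maximum defining $\e(F,\tilde F)$ may therefore be restricted to them, which gives the refinement in \cite[Remark 2]{GY}. The same proof works for complex nodes and amplitudes.
\end{remark}

We finish with the explicit bounds for separated and for clustered nodes, using the classes of signals introduced in \cite{GY}.

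\begin{definition}
Let $d\ge2$, $0<\eta\le\frac2{d-1}$ and $0<\gamma\le1$. A signal $F\in\bar\cP_d$ is $(\eta,\gamma)$-regular if $x_{j+1}-x_j\ge\eta$ and $|a_j|\ge\gamma$ for all $j$. Multiplying its nodes by $h\in(0,1]$ produces an $(h,\eta,\gamma)$-regular cluster. The case $h=1$ is that of a regular signal.
\end{definition}

\begin{corollary}\label{cor.regular}
If $F$ is an $(h,\eta,\gamma)$-regular cluster and $\tilde F$ has fewer than $d$ nodes, then
\begin{equation}\label{eq.regular}
\e(F,\tilde F)\ \ge\ \frac{\gamma\,((d-1)!)^2\,(h\eta)^{2d-2}}{d^2\,4^{2d-3}} .
\end{equation}
\end{corollary}

\begin{proof}
Such a cluster is $(h\eta,\gamma)$-regular, so we may take $h=1$. We have $H_d(F)=V\operatorname{diag}(a)V^T$ with $V=V^{0:d-1}(x)$. Row $j$ of $V^{-1}$ lists the coefficients of $L_j$, which we estimate in the standard way (compare \cite{Gautschi}). In \eqref{eq.lagrange}, the coefficients of the numerator have modulus at most $\max_k\binom{d-1}{k}\le2^{d-2}$, and the denominator has modulus at least $\eta^{d-1}(j-1)!\,(d-j)!$. Hence every entry of $H_d(F)^{-1}=(V^{-1})^T\operatorname{diag}(a)^{-1}V^{-1}$ has modulus at most
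$$
\frac{4^{d-2}}{\gamma\,((d-1)!)^2\eta^{2d-2}}\sum_{j=1}^d\binom{d-1}{j-1}^2\le\frac{4^{2d-3}}{\gamma\,((d-1)!)^2\eta^{2d-2}} .
$$
By Cramer's rule the largest of these moduli is $\delta_{d-1}(F)/\delta_d(F)$. Now apply \eqref{eq.ratio} with $l=d$.
\end{proof}

\begin{remark}
Corollary \ref{cor.regular} contains Corollaries 3.1 and 3.2 of \cite{GY}, whose lower bound is
$$
h^{2d-2}\min\left(1,\ \frac{\gamma^d\prod_{i=1}^{d-1}(i!\,\eta^i)^2}{\sqrt{2d-1}\,d^2\,d!\,(d+1)^{d-1}}\right).
$$
Indeed, $\gamma^d\le\gamma$, and the arithmetic-geometric mean inequality gives $i!\,\eta^i\le\big(\frac{i+1}{d-1}\big)^i\le1$ for $i\le d-2$. It remains to check that $4^{2d-3}\le d!\,(d+1)^{d-1}$. For $d=2,3$ this reads $4\le6$ and $64\le96$. At each later step the left side is multiplied by $16$ and the right side by at least $20$.
\end{remark}

\end{document}
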